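# Competing Discounts in E-commerce Reputation Systems: A Welfare Guarantee for Two Sellers and Its Failure for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A price discount lets a new seller buy the transactions that build a reputation. We ask whether discounts still overcome the cold start when the seller's rivals optimize their discounts too. Two difficulties arise: (1) each seller's demand now depends on her rivals' policies, and (2) sellers gain from blocking or waiting out one another. We study a market with identical short-lived buyers and unrestricted discounts. Each reputation is a Markov chain that moves only when its owner sells and does not depend on the price. Our results concern stationary equilibria that are *cautious*, meaning that no seller posts an offer she would regret having accepted. With two sellers such equilibria exist, and each attains at least 0.373 of the optimal welfare, for every reputation system and discounting rate. If one of the two reputations is fixed, the tight guarantee is $1-1/e$. With three sellers there is no positive guarantee: we construct equilibria in which two incumbents prolong their own race and thereby exclude a much better newcomer. Finally, for two sellers with Bayesian reputations over finitely many types, where either seller may be the better one and ties are impossible, equilibrium regret is asymptotically twice the optimal regret.

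**Additional Key Words and Phrases:** Reputation systems, discount, dynamic competition, price of anarchy

## 1 INTRODUCTION

In E-commerce systems such as eBay, a seller needs ratings to attract buyers and buyers to obtain ratings. Xie, Li, and Lui [18] proposed breaking this circle with price discounts. They characterized the optimal discounts of one seller facing a given demand, and showed how to learn them. A seller's extra demand, however, comes from other sellers, who can use the same method.

As an illustration, let each buyer count $0.999$ times as much as the previous one. A sale by an incumbent creates a value of $0.5$ net of cost. A sale by a newcomer creates $0$ until she has 100 ratings, and $1$ afterwards.

**Case 1 (Equal Prices).** *Every buyer chooses the incumbent. The discounted welfare is $500$.*

**Case 2 (One Seller Discounts).** *The incumbent sells at cost, and the newcomer sells $0.5$ below cost to her first 100 buyers. She loses about $48$ and later earns about $452$. The welfare is about $905$, which is optimal.*

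Case 2 assumes a passive incumbent. An optimizing incumbent may also sell below cost, or may stand aside in the hope that the newcomer collects bad ratings. This raises three questions. (1) How much of the optimal welfare do competing discounts secure? (2) Does the answer depend on the number of sellers? (3) When ratings reveal an unknown quality, how fast does the market learn? For the model and the cautious equilibria of Section 3, we obtain the following answers.

- **Two sellers.** Equilibria exist, and each attains at least $0.373$ of the optimal welfare. No monotonicity or Bayesian consistency of reputations is needed. If one reputation is fixed, the tight constant is $1-1/e$.
- **Three or more sellers.** An equilibrium can attain an arbitrarily small fraction of the optimal welfare. This happens with finitely many scores, values that are non-decreasing in the score, and a newcomer who needs just one sale to become reputable.
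- **Learning.** Consider two sellers with Bayesian reputations, finitely many types and no ties in quality. If either seller may be the better one, regret is logarithmic in the horizon, and its leading constant is exactly twice the optimal one.

Section 2 reviews related work and Section 3 sets up the model. Sections 4, 5 and 6 state the three groups of results. Section 7 contains the proofs, and Section 8 concludes.

## 2 RELATED WORK

The tradeoff between discounts and reputation was formulated as a semi-Markov decision process in [18]. Ma et al. [15] studied reputation and pricing dynamics in online markets. Lambin and Palikot [14] studied the introductory prices of entrants on a platform.

From an economic perspective, our game belongs to the theory of dynamic price competition of Cabral and Riordan [7]. Hagiu and Wright [11] obtained efficiency in a duopoly whose products improve with sales. Besanko et al. [5] found low deadweight losses in a learning-by-doing model, using analytical and numerical methods. We are not aware of an earlier worst-case guarantee that covers arbitrary Markov reputations.

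The closest models are due to Bergemann and Välimäki. In [3] they proved efficiency with one long-lived buyer, and they introduced the cautious equilibria that we use. In [4] they showed that a market with many buyers and one unknown product experiments too much. Theorem 4 measures this excess when both products are unknown.

From a methodological perspective, our game is a sequential auction in which sellers bid for buyers. The lower bound on offers in Lemma 2 adapts the declining-price argument of Gale and Stegeman [9]. For two bidders and $m$ undiscounted items, Ahunbay and Vetta [1] proved that the worst-case efficiency is $1-1/e$ for concave valuations and $1/m$ in general. Their proof sums one bidder's continuation values along the other's winning path, and our potential is a discounted stochastic relative of that sum. Our constant needs no concavity. With more bidders, prices need not decline [16], and sequential auctions of heterogeneous items can be very inefficient [17].

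Without incentives, myopic buyers can fail to learn [2]. Known remedies let the platform withhold information [12] or pay buyers [8]. Here the platform does neither. The optimal regret constant and the change-of-measure argument in Theorem 4 come from Lai and Robbins [13] and Burnetas and Katehakis [6].

## 3 SYSTEM MODEL

### 3.1 Market and Reputation Model

There are $n\ge2$ sellers. Buyers arrive as a Poisson process of rate $\lambda$, and payoffs are discounted at rate $\alpha>0$. We index buyers by $t=0,1,\dots$ and write
$$\delta=\frac{\lambda}{\lambda+\alpha},\qquad \varepsilon=1-\delta,\qquad T=1/\varepsilon .$$
Thus $\delta$ is the discount factor per buyer and $T$ is the effective horizon.

Seller $i$ has a public reputation $s_i$ in a countable set. When she sells, $s_i$ moves according to a Markov kernel $P_i$, and the other reputations stay fixed. A buyer values her product at $c+v_i(s_i)$, where $c$ is the unit cost and $v_i$ is bounded and nonnegative.

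This covers the scores, star labels and score-dependent rating biases of [18]. It does not cover ratings that depend on the discount.

We regard $P_i$ as acting on coordinate $i$ of bounded functions of $s=(s_1,\dots,s_n)$, and put
$$D_i=I-\delta P_i .$$
These operators commute, and $D_i^{-1}=\sum_{k\ge0}\delta^kP_i^k$ preserves nonnegativity. If $P_if=f$, then $D_if=\varepsilon f$.

### 3.2 Price Discount Model

At each arrival the sellers simultaneously choose discounts $a_i$ on a list price $q$. We allow any real $a_i$, so rebates are possible. It is convenient to describe a discount by the *offer*
$$b_i=c+v_i(s_i)-q(1-a_i),$$
which is the surplus left to the buyer. The buyer purchases one unit from a seller with the highest offer, and that seller earns $v_i-b_i$. Ties are broken by a priority order, which may be random and may depend on $s$. In all our theorems the winning offers are nonnegative, so no buyer would prefer to leave.

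### 3.3 The Sellers' Decision Model

Fix bounded stationary offers $b_i(s)$ and a tie-breaking rule. Let $U_i(s)$ be seller $i$'s expected discounted profit from state $s$.

**Definition 1.** *The offers and the tie-breaking rule form an* equilibrium *if (1) no seller can raise her profit from any state by changing her policy, and (2) the offers are* cautious:
$$v_i-b_i+\delta P_iU_i\ \ge\ U_i\qquad\text{for every } i \text{ and } s .$$

Condition (2) excludes offers that are posted only because they will be refused. Without it, all sellers could offer $\max_iv_i$ while buyers choose the highest $v_i$, which reproduces the welfare of Case 1.

Let $w_t$ be the seller who serves buyer $t$, at state $s^t$. The *welfare* is
$$W=\mathbb E\sum_{t\ge0}\delta^t v_{w_t}(s^t).$$
Let $W^*$ be its supremum over all policies for assigning buyers to sellers. This is the value of a multi-armed bandit problem [10].

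**Problem 1.** *How small can the equilibrium welfare $W$ be, relative to $W^*$?*

The following conditions certify an equilibrium.

**Lemma 1.** *Let $U_1,\dots,U_n$ be bounded functions, and put $b_i=v_i-D_iU_i$. Suppose that each state has a winner $w$ and a runner-up $r\ne w$ such that, at that state,*
$$b_w=b_r=\max_i b_i,\qquad D_wU_i=0\ \ (i\ne w),\qquad D_rU_w\ge0. \tag{1}$$
*Then these offers, with priority to $w$ and then $r$, form an equilibrium with profits $U_i$.*

## 4 WELFARE WITH TWO SELLERS

When $n=2$, the letters $i$ and $j$ denote the two different sellers. We write $x_i(s)$ for the probability that $i$ sells at $s$.

### 4.1 Equilibrium Conditions

**Lemma 2.** *In every two-seller equilibrium both sellers post the same offer $\beta$, and*
$$D_iU_i=v_i-\beta,\qquad D_jU_i\ge0,\qquad D_jU_i(s)=0\ \text{ if } x_j(s)>0. \tag{2}$$
*Moreover, $\beta\ge\ell$ for every bounded $\ell\le\min(v_1,v_2)$ with $P_1\ell=P_2\ell=\ell$. In particular, $\beta\ge0$ and $U_i\ge 0$.*

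**Theorem 1.** *Every two-seller market has an equilibrium.*

### 4.2 The Welfare Guarantee

**Theorem 2.** *Consider two sellers, any equilibrium and any initial state.*

1. *The welfare satisfies $W\ge\frac35\left(1-2e^{-5/3}\right)W^*\ge0.373\,W^*$.*
2. *If one seller has a single reputation state, then $W\ge(1-1/e)\,W^*$. No larger constant holds for all such markets.*

**Remark:** The guarantee does not depend on the length of the ramp-up, the rating law or the discounting rate. Equal prices admit no such guarantee, as one sees by lowering the incumbent's value in Case 1. The best constant in part 1 lies between $0.373$ and $1-1/e\approx0.632$, and we do not determine it.

## 5 WELFARE WITH THREE OR MORE SELLERS

**Theorem 3.** *For every $n\ge3$ and $\gamma>0$, there are an $n$-seller market, an initial state and an equilibrium with $W<\gamma W^*$. Each reputation is a score in a finite set, ratings lie in $\{-2,0,1\}$, and each $v_i$ is non-decreasing in the score. Every seller is exactly indifferent to having her offer accepted, and all winning offers are nonnegative.*

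**Remark:** In the construction, two incumbents race toward a star label. A newcomer would become nearly as valuable as a star after one sale, although she eventually loses her reputation. While the race is close, her entry makes the incumbents bid so hard that she earns nothing. If one incumbent pulls ahead, the bidding stops and she enters. The incumbents therefore take turns and keep the race close, and she never sells.

The theorem exhibits one bad equilibrium and does not say that all equilibria are bad. The construction uses a particular tie-breaking rule and a discount factor close to 1. Its rating laws do not satisfy the herding assumption of [18].

## 6 LEARNING UNKNOWN QUALITIES

We return to two sellers and let reputations be Bayesian beliefs.

**Assumption 1.** *Ratings lie in a finite subset of $[0,1]$. Seller $i$ has a type $\mu_i$, which is a distribution with full support on that set. The types are drawn independently from finitely supported priors, and nobody observes them. Given the types, all ratings are independent, and those of seller $i$ have law $\mu_i$ and mean $\theta_i$. No type of seller 1 has the same mean as a type of seller 2. The state $s_i$ is the initially empty list of $i$'s ratings, and $v_i=\mathbb E[\theta_i\mid s_i]$.*

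Put $\Delta=|\theta_1-\theta_2|$, and let
$$N=\sum_{t\ge0}\delta^t\,\mathbf 1\{w_t\text{ is the worse seller}\}.$$
The *regret* is $T\,\mathbb E\max(\theta_1,\theta_2)-W=\mathbb E[\Delta N]$. For a pair of types in which $j$ is worse, define
$$\mathcal I=\min\{\mathrm{KL}(\mu_j\|\mu'):\ \mu'\text{ is a possible type of } j \text{ with mean above }\theta_i\},$$
with $\min\emptyset=\infty$. Let $\kappa=\mathbb E[\Delta/\mathcal I]$. It is positive whenever either seller may be the better one.

**Theorem 4.** *Fix priors satisfying Assumption 1, choose any equilibrium for each $T$, and let $T\to\infty$. Then $N/\ln T-2/\mathcal I\to0$ in mean square, and*
$$\text{equilibrium regret}=2\kappa\ln T+o(\ln T),\qquad \text{optimal regret}=\kappa\ln T+o(\ln T).$$
*Seller $i$'s profit is $T\,\mathbb E(\theta_i-\theta_j)^+-O(\ln T)$.*

**Remark:** The market tests the worse seller twice as long as a planner would. The term $T\,\mathbb E(\theta_i-\theta_j)^+$ is the profit seller $i$ would earn if qualities were public, so the whole ramp-up costs her only $O(\ln T)$.

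## 7 PROOFS OF LEMMAS AND THEOREMS

**Proof of Lemma 1.** Consider one decision of seller $i$, with continuation values $U_i$. To sell she must offer at least $b_w\ge b_i$, which yields at most $v_i-b_i+\delta P_iU_i=U_i$. If she does not sell, she obtains $\delta P_wU_i=U_i$ when $i\ne w$, and $\delta P_rU_w\le U_w$ when $i=w$. Her prescribed offer yields exactly $U_i$.

Since $U_i$ is bounded, iteration shows that the prescribed policy earns $U_i$ and that no policy earns more. Caution holds with equality. □

**Proof of Lemma 2.** A seller with the strictly higher offer would gain by lowering it slightly, so $b_1=b_2=\beta$. Offering slightly more shows that $U_i\ge v_i-\beta+\delta P_iU_i$, and caution gives equality. Offering less shows that $U_i\ge\delta P_jU_i$. Now $U_i$ is the average of these two payoffs with weights $x_i$ and $x_j$, so the last inequality is tight where $x_j>0$. This proves (2), and $U_i=D_j^{-1}(D_jU_i)\ge0$.

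Fix $s$ and a seller $i$ with $x_i(s)>0$. The function $g=D_iU_j$ is nonnegative and vanishes at $s$, so $D_jg(s)\le0$. Since the operators commute,
$$D_i\beta(s)=D_i(v_j-D_jU_j)(s)=\varepsilon v_j(s)-D_jg(s)\ge\varepsilon\ell(s)=D_i\ell(s).$$
Hence $(\beta-\ell)(s)\ge\delta\inf(\beta-\ell)$ for every $s$, which forces $\beta\ge\ell$. □

**Proof of Theorem 1.** Let $\bar v$ bound $v_1$ and $v_2$. The pairs $(U_1,U_2)$ with values in $[0,T\bar v]$ form a compact convex set in the product topology. Put $d_i=v_i+\delta(P_i-P_j)U_i$, and consider the map
$$U_i\ \longmapsto\ \delta P_jU_i+(d_i-d_j^+)^+=\max\{\delta P_jU_i,\ v_i-d_j^++\delta P_iU_i\}.$$
It preserves this set and is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point. At that point,
$$g_i:=D_jU_i=(d_i-d_j^+)^+\ge0,\qquad b_i:=v_i-D_iU_i=\min(d_i,d_j^+).$$

Let $d=\min(d_1,d_2)$, so that $b_1,b_2\ge d$. At a state $s$, choose $j$ with $d_j(s)=d(s)$. Then $g_j(s)=0$ and $b_j(s)=d(s)$, and so
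$$D_ib_j(s)=\varepsilon v_j(s)-D_jg_j(s)\ge0 .$$
Thus $d(s)\ge\delta\inf d$ for every $s$. It follows that $d\ge0$ and $b_1=b_2=d$. Lemma 1 applies with $w=i$ and $r=j$. □

**Proof of Theorem 2.** Let $V_i=D_i^{-1}v_i\le W^*$ be the welfare from always buying from $i$. Define the potential
$$Z=V_1+V_2-\varepsilon D_1^{-1}D_2^{-1}\beta .$$
By (2), $U_j=V_j-D_j^{-1}\beta$, and therefore
$$D_iZ=v_i+\varepsilon U_j\qquad(i=1,2). \tag{3}$$
Since $U_j\ge0$, we have $Z\ge\max_i(v_i+\delta P_iZ)$. Hence $Z\ge W^*$.

Let $l_t$ be the seller who does not serve buyer $t$. Summing (3) along the equilibrium path gives
$$Z=W+\varepsilon\,\mathbb E\sum_t\delta^tU_{l_t}(s^t). \tag{4}$$
By (2), $U_{l_t}(s^t)=\delta P_{w_t}U_{l_t}(s^t)$. So this term is the conditional expectation of the discounted profit that $l_t$ earns after buyer $t$.

Let $C_i(t)$ count the sales of $i$ before buyer $t$. The profit from buyer $t$ appears in (4) once for each earlier sale of the rival, that is, $C_{l_t}(t)$ times. This profit is at most $v_{w_t}(s^t)$, because $\beta\ge0$. Therefore
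$$W^*\le W+\mathbb E\sum_t\delta^t\,\varepsilon C_{l_t}(t)\,v_{w_t}(s^t). \tag{5}$$

For $\zeta\ge1$ and $C\ge0$ we have
$$\varepsilon C\,\delta^C\le(\zeta-1)\delta^C+e^{-\zeta}, \tag{6}$$
because $\delta^C\le e^{-\varepsilon C}$ and $\max_y(1+y-\zeta)e^{-y}=e^{-\zeta}$.

Draw each seller's sequence of reputations in advance. Her $(k+1)$st sale, if it occurs, takes place after $k$ steps of her own chain. Consequently,
$$\mathbb E\sum_{t:\,w_t=i}\delta^{C_i(t)}v_i(s^t)\le V_i .$$
Writing $\delta^t=\delta^{C_1(t)}\delta^{C_2(t)}$ and applying (6) in (5), we obtain
$$W^*\le\zeta W+e^{-\zeta}(V_1+V_2)\le\zeta W+2e^{-\zeta}W^*.$$
The choice $\zeta=5/3$ proves part 1.

Suppose now that seller 2 has a single state. Wherever she sells, $\varepsilon U_1=D_2U_1=0$. The terms of (4) with $l_t=1$ thus vanish, and the sum in (5) may be restricted to $w_t=2$. Taking $\zeta=1$ gives $W^*\le W+V_2/e\le W+W^*/e$.

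For tightness, let $v_2=1$. Give seller 1 a score $s\in\{0,\dots,S\}$ that falls by one with each sale until it reaches 0, and let $v_1(s)=1-\delta^s$. Lemma 1 applies with $U_1=0$ and $U_2=T\delta^s$, where seller 1 wins if and only if $s\ge1$. From $s=S$ we have $W=T-S\delta^S$ and $W^*=T$. With $S=\lceil T\rceil$ and $T\to\infty$, the ratio tends to $1-1/e$. □

**Proof of Theorem 3.** It suffices to treat $n=3$. Further sellers with one state and value 0 can offer 0 without affecting (1), since the winning offers will be nonnegative.

*Step 1: Notation.* In our market, a sale moves the seller to a designated next state with some probability $\pi$, and otherwise leaves her in place. We call such a move a *step*. Its expected discount factor is $\rho=\delta\pi/(\varepsilon+\delta\pi)$, and every $\rho\in[0,\delta]$ can be realized. Absorbing states have $\rho=0$.

We work with the normalized profits $u_i=\varepsilon U_i$ and the operators $A_i=D_i/\varepsilon$. If $f'$ denotes the value of $f$ after a step of seller $i$, then
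$$A_if=\frac{f-\rho f'}{1-\rho},\qquad b_i=v_i-A_iu_i. \tag{7}$$
Conditions (1) keep their form with $A$ and $u$ in place of $D$ and $U$.

*Step 2: The market.* Fix an integer $M\ge3$ and put
$$\eta=\frac1M,\qquad R=\frac1{12M^3},\qquad H=1-\frac R2,\qquad h=\frac R{4H},\qquad z_k=1+(k-2)h\quad(k\ge1).$$
Then $R/4\le h\le R/2$. Let $K$ be the largest integer with $z_{K+2}\le M$. We take $\delta$ close to 1, and in particular above every factor $z_{k-2}/z_k$ used below. We state all values and offers reduced by $\eta$. Adding $\eta$ back does not affect (1).

Sellers 1 and 2 are the incumbents. Seller 1 occupies the even *levels* in $\{1,\dots,K+2\}$, and seller 2 the odd ones.

- At a level $k\ge3$ the value is 0. A step is a positive rating, leads to level $k-2$, and has $\rho=z_{k-2}/z_k$.
- Levels 1 and 2 are absorbing *star* levels, with value $1/z_k$.

Seller 3 has three states.

- *New* (score 1) has value $-\eta$ and steps to Active with $\rho=\delta$.
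- *Active* (score 2) has value $H$ and steps to Out with $\rho=R$.
- *Out* (score 0) has value $-\eta$ and is absorbing.

The incumbent at the lower level is the *leader* and the other is the *follower*. For $0\le k\le K$, let $c_k$ be the position with levels $k+1$ and $k+2$. We call these positions *close* and all others *open*. A step by the leader always leads to an open position. At an open position, the follower is still the follower after her step. At $c_k$ with $k\ge1$, her step leads to $c_{k-1}$ and exchanges the roles.

*Step 3: Seller 3 is Out.* The leader wins, and the follower is the runner-up. Seller 3 has profit 0 and offers $-\eta$. Denote the incumbents' profits by $\bar u_j$. The follower has $\bar u=0$, and the leader's profit is given in the table. Substituting in (7), with $1-\rho=2h/z_k$ at a level $k\ge 3$, shows that both incumbents post the offer $\bar b$ listed there.

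| Position | Leader's profit $\bar u$ | Common offer $\bar b$ |
|---|---|---|
| open, leader at level $k$ | $1/z_k$ | $0$ |
| $c_k$, $k\ge2$ | $1/(2z_{k+1})$ | $1/(4h)$ |
| $c_1$ | $1/2$ | $1/2$ |
| $c_0$ | $1/z_1-1$ | $1$ |

The losers' profits remain 0 after the leader's step. The follower's step never raises the leader's profit. Hence (1) holds.

*Step 4: Seller 3 is Active.* At $c_0$, keep the profits, winner and runner-up of Step 3. Seller 3 then offers $H<1$, so (1) holds.

At every other position seller 3 wins, and we set $u_j=R\bar u_j$ for $j=1,2$. Thus $A_3u_j=0$. By (7), incumbent $j$ offers $(1-R)v_j+R\bar b$. The only exception is seller 2 at $c_1$, whose step leads to $c_0$ and who still offers $1/2$. Let $p$ be the higher of the two incumbents' offers.

- At $c_k$ with $k\ge2$, both offer $R/(4h)=H$. The follower is the runner-up.
- At $c_1$, the leader offers $1-R+R/2=H$ and is the runner-up.
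- At an open position, the leader is the runner-up. Here $p=0$ if she is not a star, and otherwise $0<p\le(1-R)/(1-h)$. In both cases $p<H$, because $H(1-h)=1-3R/4$.

Set $u_3=u_3^{\rm act}:=(1-R)(H-p)$, so that seller 3 offers exactly $p$. At close positions $u_3=0$, and a sale by the runner-up keeps the position close. Hence $A_ru_3=0$ there. At open positions the leader's step does not lower $p$, so
$$A_{\rm leader}\,u_3^{\rm act}\ \ge\ u_3^{\rm act}>0. \tag{8}$$
Thus (1) holds.

*Step 5: Seller 3 is New and the position is close.* At open positions set $u_j=\delta R\bar u_j$ for $j=1,2$. Those positions are verified in Step 6. At close positions set $u_3=0$. Seller 3 then offers $-\eta$, since her profit there is also 0 when she is Active. At $c_0$ and $c_1$, keep everything as in Step 3.

At $c_k$ with $k\ge2$, the *follower* wins. Let $l_k$ and $f_k$ be the profits of the leader and the follower at $c_k$, multiplied by $z_{k+1}z_{k+2}$. Thus $l_1=(1+h)/2$ and $f_1=0$. For $k\ge2$ define
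$$l_k=f_{k-1},\qquad \beta_k=\max\Big\{-\eta,\ \frac{\delta R-l_k/z_{k+2}}{2h}\Big\},\qquad f_k=l_{k-1}-2h\,z_{k+1}\beta_k. \tag{9}$$
By (7), the first equation says that $A_wu_{\rm leader}=0$. The two terms in the maximum are the offers of seller 3 and of the leader, and we let a seller attaining it be the runner-up. The last equation says that the follower offers $\beta_k$. After a step by either possible runner-up, the follower's profit is 0. So (1) holds provided that $f_k\ge0$.

Let $y_k^1$ and $y_k^2$ be the scaled profits of sellers 1 and 2 at $c_k$. Seller 1 is the follower for even $k$, and seller 2 for odd $k$. In passing from $k-1$ to $k$, only the scaled profit of the follower at $c_k$ changes. We show by induction that
$$y^1_k\ge\tfrac14,\qquad y^2_k\ge2h\eta\lfloor(k-1)/2\rfloor .$$
Both bounds hold at $k=1$, where $y_1^1\ge1/2$.

For odd $k\ge3$, the leader offers at most $(R-\frac1{4M})/(2h)\le-\eta$. Hence $\beta_k=-\eta$, and $y^2$ grows by at least $2h\eta$.

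For even $k$ we have $\beta_k\le R/(2h)$, so $y^1$ falls by at most $RM$. It does not fall at all if $y_k^2\ge RM$. Since $2h\eta\ge R/(2M)$, this is the case once $\lfloor(k-1)/2\rfloor\ge2M^2$. Therefore $y^1$ falls at most $2M^2$ times, by at most $2RM^3=1/6$ in total. This completes the induction and shows that $f_k\ge0$.

*Step 6: Seller 3 is New and the position is open.* Seller 3 wins. We have $A_3u_j=0$ for both incumbents, by the choice of $u_j$ in Step 5. Let $\tilde p$ be the higher of their offers, and set
$$u_3=-\varepsilon(\eta+\tilde p)+\delta u_3^{\rm act},$$
so that seller 3 offers $\tilde p$. For fixed $M$, the incumbents' profits and offers stay bounded as $\delta\to1$. Hence $u_3\to u_3^{\rm act}$. There are finitely many positions, so (8) gives $u_3>0$ and $A_{\rm leader}u_3>0$ at all open positions when $\delta$ is close to 1.

The leader offers $(1-\delta R)v_{\rm leader}\ge0$. The follower offers 0 unless her step leads to a close position. If the leader's offer equals $\tilde p$, we make her the runner-up, and (1) holds. Otherwise the follower is the runner-up and her step leads to a position with $u_3=0$, so (1) holds again.

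*Step 7: Welfare.* Add $\eta$ back to all values and offers. All values and winning offers are now nonnegative, and Lemma 1 gives an equilibrium.

Start at $c_K$ with seller 3 New. The incumbents step in turn, creating value $\eta$ per buyer, until they reach $c_1$. From then on seller 1 sells, creating value $1+\eta$. Therefore
$$\varepsilon W=\eta+\prod_{k=2}^{K}\frac{z_k}{z_{k+2}}=\eta+\frac{z_2z_3}{z_{K+1}z_{K+2}}\le\frac1M+\frac2{(M-1)^2}.$$
Always buying from seller 3 gives $\varepsilon W^*\ge\delta(1-R)H\ge1/2$. Taking $M$ large proves the theorem. □

**Proof of Theorem 4.** Write $\tau=\ln T$ and $Q_i=\delta P_i$. Let $\Delta_0>0$ be the smallest possible value of $\Delta$. Implicit constants do not depend on $T$ or on the equilibrium. Put
$$\ell=\mathbb E[\min(\theta_1,\theta_2)\mid s],\qquad F_i=v_i-\ell=\mathbb E[(\theta_i-\theta_j)^+\mid s].$$
These are posterior expectations, so $P_1$ and $P_2$ fix them. By Lemma 2, the functions
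$$G_i=D_i^{-1}(\beta-\ell)=TF_i-U_i,\qquad Y=D_1^{-1}D_2^{-1}(\beta-\ell)$$
are nonnegative. They satisfy
$$D_jY=G_i,\qquad D_iG_i\ge0,\qquad D_jG_i\le F_i,\qquad Y\le T^2\min(F_1,F_2), \tag{10}$$
and $D_jG_i=F_i$ wherever $x_j>0$.

Iterating the third relation gives
$$G_i\le kF_i+Q_j^kG_i\qquad(k\ge0). \tag{11}$$
Hence $Y=\sum_kQ_j^kG_i\ge\sum_k(G_i-kF_i)^+$. Comparing this sum with an integral yields a discrete form of Glaeser's inequality:
$$G_i^2\le2F_iY. \tag{12}$$

*Step 1: $Y$ bounds the second moment of $N$.* With $C_i(t)$ counting sales as before, let
$$J_t=\delta^t\big[Y+C_1(t)G_2+C_2(t)G_1\big](s^t)\ge0.$$
Given the history and $w_t=i$, the relations (10) show that the expectation of $J_{t+1}$ is at most $J_t-\delta^t(C_i(t)+1)F_j(s^t)$. Let $t_1<t_2<\cdots$ be the buyers served by the worse seller. Summing over $t$ gives
$$Y(s^0)\ge\mathbb E\Big[\Delta\sum_kk\,\delta^{t_k}\Big]\ge\tfrac12\,\mathbb E[\Delta N^2]. \tag{13}$$
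The last inequality uses $N^2\le2\sum_k\delta^{t_k}\sum_{k'\le k}\delta^{t_{k'}}\le2\sum_kk\,\delta^{t_k}$.

*Step 2: At all states, $G_i=O(\tau)$ and $Y=O(\tau^2)$.* Let $m=\lceil2\tau/\Delta_0^2\rceil$. From any state, draw $m$ further ratings of each seller and pick the seller with the larger sample mean. By Hoeffding's inequality, the pick is wrong with probability at most $T^{-2}$. At any later state, $\min(F_1,F_2)$ is at most the posterior probability that the pick was wrong. So (10), (12) and Jensen's inequality give, for $k,l\ge m$,
$$P_1^kP_2^lY\le1,\qquad P_1^kP_2^lG_i\le\sqrt2 .$$

Let $g=\max_i\sup_sG_i(s)$, which is finite. Since $(I-Q_i^m)G_i=D_j\sum_{l<m}Q_i^lG_j$, we have
$$\sum_{k=m}^{3m-1}Q_j^k(I-Q_i^m)G_i=(Q_j^m-Q_j^{3m})\sum_{l<m}Q_i^lG_j\le mg .$$
Averaging (11) over these $2m$ values of $k$ yields $G_i\le3m+\sqrt2+g/2$. Thus $g\le6m+3$, which also proves the statement about profits.

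Finally, $D_jY=G_i\le g$ implies
$$Y\le2kg+P_1^kP_2^kY\qquad(k\ge0). \tag{14}$$
Taking $k=m$ gives $Y=O(\tau^2)$.

*Step 3: A sampling schedule.* Fix $\eta>0$ and $p\in\{1,2\}$. Choose $B$ such that $B\cdot\mathrm{KL}(\mu\|\mu')>2$ for any two distinct types of the same seller. Consider the following schedule.

1. Draw $\lceil\sqrt\tau\rceil$ ratings of each seller and find a maximum-likelihood pair of types. Let $i$ and $j$ be the better and the worse seller under this pair, and let $\hat{\mathcal I}$ be its value of $\mathcal I$.
2. Draw $k=\lceil B\tau\rceil$ more ratings of $i$, and then $L=\lceil(p/\hat{\mathcal I}+\eta)\tau\rceil$ more ratings of $j$.

With probability tending to 1, the estimated pair is correct and the final state has $F_j\le T^{-p}$. The first claim follows from the law of large numbers. For the second, fix the true pair and any pair $(\mu_i',\mu_j')$ with the opposite ranking. Their log-likelihood ratio, divided by $\tau$, converges in probability to
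$$B\,\mathrm{KL}(\mu_i\|\mu_i')+(p/\mathcal I+\eta)\,\mathrm{KL}(\mu_j\|\mu_j').$$
This exceeds $p$, by the choice of $B$ if $\mu_i'\ne\mu_i$, and by the definition of $\mathcal I$ otherwise. The claim follows because $F_j$ is at most the posterior probability of these finitely many pairs.

*Step 4: A sharp bound on $Y(s^0)$.* Use the schedule with $p=2$, and let $X$ be the state after its first stage. By (14), $Y(s^0)\le\mathbb E\,Y(X)+o(\tau^2)$.

Expand $Y$ along the second stage using $D_iY=G_j$ and $D_jY=G_i$. For $a<L$, (11) gives $Q_j^aG_i\le(L-a)F_i+Q_j^LG_i$. Hence, at $X$,
$$Y\le\sum_{l<k}P_i^lG_j+\frac{L(L+1)}2F_i+P_i^kP_j^L(LG_i+Y).$$
We bound the expectations of the three terms.

- By (12), Step 2 and Jensen's inequality, the first term is at most $O(\tau^2)\sqrt{F_j(X)}$. Now $\mathbb EF_j(X)$ is at most the probability of a wrong estimate. So this term has expectation $o(\tau^2)$.
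- The second term has expectation $\frac12\tau^2\,\mathbb E[\Delta(2/\mathcal I+\eta)^2]+o(\tau^2)$.
- The function $LG_i+Y$ is always $O(\tau^2)$. By (10) and (12), it is at most $\sqrt2L+1$ where $F_j\le T^{-2}$. By Step 3, the third term has expectation $o(\tau^2)$.

Combining these bounds with (13) and letting $\eta\to0$, we obtain
$$\limsup_{T\to\infty}\mathbb E[\Delta(N/\tau)^2]\le\mathbb E[\Delta(2/\mathcal I)^2]. \tag{15}$$

*Step 5: A lower bound on $N$.* Suppose that a family of assignment policies has $\mathbb E[N^p]=O(\tau^p)$, where $p\in\{1,2\}$. We claim that
$$\mathbb P\big(N\ge(1-\eta)p\tau/\mathcal I\big)\to1\qquad\text{for every }\eta\in(0,1). \tag{16}$$
Fix a pair $\omega$ of types in which $j$ is worse and $\mathcal I<\infty$. Let $\omega'$ replace $\mu_j$ by a minimizer in the definition of $\mathcal I$. Put $t^*=\lfloor T/\tau\rfloor$, so that $\delta^{t^*}\to1$, and put $L=\lfloor(1-\eta)p\tau/\mathcal I\rfloor$.

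Let $E$ be the event that $j$ serves at most $L$ of the first $t^*$ buyers. Under $\omega'$ the other seller is worse, so $E$ implies $N\ge t^*/2$ for large $T$. Markov's inequality gives $\mathbb P_{\omega'}(E)=O(\tau^{2p}T^{-p})$.

The event $E$ depends on the ratings of $j$ only through the first $L$ of them. Let $\Lambda$ be their log-likelihood ratio for $\omega$ against $\omega'$. Then
$$\mathbb P_\omega(E)\le\mathbb P_\omega\big(\Lambda>(1-\eta/2)p\tau\big)+T^{(1-\eta/2)p}\,\mathbb P_{\omega'}(E)\to0,$$
where the first term vanishes by the law of large numbers. Outside $E$ we have $N\ge\delta^{t^*}L$. Since $\eta$ is arbitrary, (16) follows.

*Step 6: The two regrets.* By (15), equilibria satisfy (16) with $p=2$. Therefore
$$\liminf_{T\to\infty}\mathbb E[\Delta(N/\tau)(2/\mathcal I)]\ge\mathbb E[\Delta(2/\mathcal I)^2].$$
Expanding the square and using (15) gives $\mathbb E[\Delta(N/\tau-2/\mathcal I)^2]\to0$. Since $\Delta\ge\Delta_0$, this proves mean-square convergence, and the equilibrium regret is $2\kappa\tau+o(\tau)$.

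For the optimum, run the schedule with $p=1$. If it ends with $F_j\le1/T$, buy from $i$ forever, which adds regret at most 1. Otherwise, use the test of Step 2 and commit to its pick. This adds at most $2m+1$ and happens with probability $o(1)$. The total regret is at most $\tau\,\mathbb E[\Delta(1/\mathcal I+\eta)]+o(\tau)$, for every $\eta>0$.

Consequently, any policy within 1 of the optimum has $\mathbb EN=O(\tau)$. Applying (16) with $p=1$ gives the matching lower bound $\kappa\tau-o(\tau)$. □

## 8 CONCLUSION

We studied reputation-building discounts when all sellers optimize them, assuming identical buyers, price-independent ratings and cautious stationary play. Two sellers always secure a constant fraction of the optimal welfare. Under Assumption 1, their regret constant is twice the optimal one. A third seller can remove the welfare guarantee, because a close race between incumbents can act as a barrier to entry.

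Three questions remain open:

- What is the exact two-seller constant?
- Does every market with more sellers have at least one good equilibrium?
- What survives when discounts also make ratings more lenient?
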